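# Many tilted lines with columnar and point disorder: the BCS gap equation and the transverse Meissner threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the ground state of a finite density of hard-core directed lines in dimension $d=1+1$. The lines live on a ring of columnar defects of bounded strengths, with Brownian point disorder of amplitude $\sigma$ and a transverse field $H$. For $\sigma=0$ they stay untilted until $H$ reaches the kink energy $E_k$.

We first solve the one-way model, where backward jumps are forbidden, for any limiting distribution of column strengths. Its ground state energy is that of the Bardeen–Cooper–Schrieffer (BCS) pairing model, and the tilt is proportional to the square of the gap. If the strengths have a positive continuous density at the Fermi level, the tilt is positive whatever the cost of a jump, so there is no Bose glass.

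We then restore the backward jumps. As $E_k/\sigma^2\to\infty$, the rescaled tilt in the window $E_k-H\sim\sigma^2$ converges to the BCS curve. If the density condition holds and the columns near the Fermi level are well separated in space, the critical field is discontinuous at $\sigma=0$. This covers Fibonacci columns, and i.i.d. columns after an arbitrarily small fraction of them is erased. We do not determine whether the critical field of the two-way model vanishes.

## I. Introduction

### A. Motivation and overview

Columnar defects pin the vortex lines of a superconductor into a Bose glass [2]. This phase is compressible, but it does not tilt in a weak transverse field. The latter property is the transverse Meissner effect, and its breakdown at a field $H_c$ is the delocalization transition of non-Hermitian quantum mechanics [3].

Real samples also contain point impurities. Their competition with the columns was studied in [4,5]. Hwa, Nelson and Vinokur [4] argued that in $d=1+1$ weak point disorder may destabilize the Bose glass, though only at extremely large scales.

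Krajenbrink, Le Doussal and O'Connell [1] approached the problem through the one-way limit of the hopping model, which is the O'Connell–Yor polymer [6]. Using deformed random matrices, they obtained the energy of many lines with closely packed endpoints, and they suggested that the many-line tilting transition is continuous. They asked whether the one-way model describes the Mott insulator, and whether it captures any universal property of the transition when jumps in both directions are allowed. Packed endpoints produce an inhomogeneous state, so their formula does not directly give the bulk response to $H$.

More is known when there are no columns. The free energy at finite density was predicted by the replica Bethe ansatz [7] and recently tested numerically [8]. Two lines on a cylinder were treated by replicas in [9]. Stationary measures are known for several lines on $\mathbb R$ [10] and for one line on a ring [11]. A related solvable model with a finite density of lines is the Gamma-disordered Aztec diamond [12]. We know of no earlier exact computation of the bulk tilt with both kinds of disorder.

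### B. Aim of the paper, model and main results

We compute the bulk tilt at zero temperature and use it to address both questions of [1]. Section II treats the one-way model on a finite ring, and Section III takes the thermodynamic limit. Section IV restores the backward jumps. The appendices contain a change of variables and two Brownian estimates.

#### 1. Definition of the model

The columns are labelled by $j\in\mathbb Z_N$, and $t\in[0,x]$ is the coordinate along them. **Throughout, the strengths $a_j$ are deterministic and uniformly bounded, and their empirical law converges weakly to $\rho$ as $N\to\infty$.** They may depend on $N$. Bounded i.i.d. strengths qualify almost surely.

Fix a chemical potential $\mu$, the Fermi level. With independent standard Brownian motions $B_j$, set
$$\alpha_j=a_j-\mu,\qquad Y_j(t)=\alpha_jt+\sigma B_j(t).$$

A configuration is an initial set of occupied columns together with a finite ordered list of jumps, whose times may coincide. Each jump moves a line to an adjacent empty column. Let $n_j(t)\in\{0,1\}$ be the occupations, and let $N_R,N_L$ count the right and left jumps. Minus the energy is
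$$G=\sum_j\int_0^x n_j\,dY_j-(E_k-H)N_R-(E_k+H)N_L .\tag{1}$$
This is the *two-way model*, for $|H|<E_k$. In the *one-way model* left jumps are forbidden and $H<E_k$.

For $\sigma=1$ and costs $\kappa,\kappa'$ per right and left jump, define
$$p_N(\kappa,\kappa')=\lim_{x\to\infty}\frac1{Nx}\sup G .$$
The supremum is over all configurations, with any number of lines. By subadditivity and the bound (19) below, the limit exists almost surely and in $L^1$, and it is deterministic.

By Brownian scaling, the same limit for (1) equals
$$p_N\Big(\frac{E_k-H}{\sigma^2},\frac{E_k+H}{\sigma^2}\Big),\tag{2}$$
with second argument $\infty$ in the one-way model. Straight lines filling the Fermi sea give the lower bound $p_N^0=N^{-1}\sum_j(\alpha_j)_+$.

The function (2) is convex in $H$. The limit points of the ground state tilt $(N_R-N_L)/(Nx)$ lie between its one-sided derivatives. Let $J^-(H)$ be the $\liminf_N$ of the left derivative and $J^+(H)$ the $\limsup_N$ of the right derivative. The critical field of the two-way model is
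$$H_c(\sigma)=\inf\{H\in(0,E_k):J^-(H)>0\},$$
with $H_c=E_k$ if the set is empty. For $\sigma=0$ jumps bring no gain, so $H_c(0)=E_k$.

#### 2. Main results

For $\kappa>0$ let
$$\Phi(\kappa)=\max_{\Delta\ge0}\Big\{\frac12\int\Big[a-\mu+\sqrt{(a-\mu)^2+\Delta^2}\Big]\rho(da)-\frac{\kappa\Delta^2}4\Big\}.\tag{3}$$
This is the BCS variational problem [13] with coupling $1/\kappa$. The expression is strictly concave in $\Delta^2$, so it has a unique maximizer $\Delta(\kappa)$. The maximizer vanishes if
$$\kappa\ge\kappa_c:=\int\frac{\rho(da)}{|a-\mu|},$$
and otherwise it is the positive root of the gap equation
$$\int\frac{\rho(da)}{\sqrt{(a-\mu)^2+\Delta^2}}=\kappa .\tag{4}$$

Some statements use the following assumptions.

**(F)** Near $\mu$ the law $\rho$ has a density, which is continuous at $\mu$ with value $\rho_F>0$.

**(S)** There is $c_0\in(0,1]$, independent of $N$, such that $\max(|\alpha_i|,|\alpha_j|)\ge c_0/d(i,j)$ for all $i\ne j$. Here $d$ is the distance on the ring.

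**Theorem 1 (one-way model).** *With $\kappa=(E_k-H)/\sigma^2>0$,*
$$\lim_{N\to\infty}p_N(\kappa,\infty)=\Phi(\kappa),\qquad J^\pm(H)=\frac{\Delta(\kappa)^2}{4\sigma^2}.$$
*For $\rho$-almost every $\mu$, the tilt is positive for all $\kappa$. The same holds under (F), and then*
$$\log\Delta(\kappa)^2\sim-\kappa/\rho_F\qquad(\kappa\to\infty).\tag{5}$$

A one-way line can wander only by tilting, so this absence of a threshold could be an artefact. The next two results concern the two-way model.

**Theorem 2 (two-way model, critical region).** *Fix $\kappa>0$ and let $H=E_k-\sigma^2\kappa$. Then $\sigma^2J^\pm(H)\to\Delta(\kappa)^2/4$ as $E_k/\sigma^2\to\infty$.*

**Theorem 3 (two-way model, critical field).** *Assume (F), fix $E_k$ and let $\sigma\to0$.*

*(a) One has $H_c(\sigma)\le E_k-(4-o(1))\,\rho_F\,\sigma^2\log(1/\sigma)$.*

*(b) Assume also (S). There is $c\in(0,1/\rho_F)$ such that, for every fixed $H$ with $(1-c\rho_F)E_k<H<E_k$,*
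$$\exp\Big(-\frac{E_k-H+o(1)}{\rho_F\,\sigma^2}\Big)\le J^-(H)\le J^+(H)\le\exp\Big(-\frac{c\,(E_k-H)+o(1)}{\sigma^2}\Big).$$
*In particular, $\limsup_{\sigma\to0}H_c(\sigma)\le(1-c\rho_F)E_k<H_c(0)$.*

Here are two examples satisfying (F) and (S).

- *Fibonacci columns.* Let $N=F_n$ be a Fibonacci number, let $a_j$ be the fractional part of $jF_{n-1}/F_n$, and take $0<\mu<1$. Then $\rho$ is uniform. Condition (S) holds because the partial quotients of $F_{n-1}/F_n$ are bounded.
- *Thinned random columns.* Start from bounded i.i.d. strengths satisfying (F). Erase column $j$, by resetting $a_j=\mu-1$, if some $i\ne j$ has $|\alpha_i|\le|\alpha_j|<c_0/d(i,j)$. Then (S) holds, and (F) holds with $\rho_F$ replaced by $\rho_Fe^{-4c_0\rho_F}$. The erased fraction tends to zero with $c_0$.

## II. Many lines, one-way model, finite ring

From now on $\sigma=1$, unless it appears explicitly. Let $e_M(\kappa)=\lim x^{-1}\sup G$, where the supremum is over one-way configurations with $M$ lines. Then $Np_N(\kappa,\infty)=\max_Me_M(\kappa)$. In this section $0<M<N$.

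**Proposition 4.** *Let $A=\mathrm{diag}(\alpha_j)$, and let $dP$ be the unitarily invariant probability measure on orthogonal projectors of rank $M$ in $\mathbb C^N$. Then*
$$e_M(\kappa)=\partial_S\log Z(S)\big|_{S=N\kappa},\qquad Z(S)=S^{M(N-M)}\int e^{S\,\mathrm{Tr}AP}\,dP .\tag{6}$$

We find the stationary state at finite temperature and then let the temperature go to zero. The potential $W$ below and its coordinate expression come from the mirror symmetry of Grassmannians [14]. The use of such potentials for Brownian polymers goes back to [15]. For one line on a ring, see [11].

### A. Stationary state at finite temperature

Take vectors $v_1,\dots,v_N\in\mathbb R^M$ and extend them by $v_{j+N}=(-1)^{M-1}e^{-S}v_j$. For an increasing list $I$ of $M$ indices, put $D_I=\det(v_i)_{i\in I}$. Consider the Stratonovich equation
$$dv_j=v_j\circ dY_j+v_{j+1}\,dt .\tag{7}$$
By multilinearity, for $I\subset\{1,\dots,N\}$,
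$$dD_I=D_I\circ\sum_{j\in I}dY_j+\sum_{I'}D_{I'}\,dt .$$
Here $I'$ runs over the sets obtained from $I$ by one right jump, and the jump $N\to1$ carries a factor $e^{-S}$.

For positive initial minors, $D_I(t)$ is therefore a partition sum of $M$ lines at unit temperature, in the time-reversed noise. The number of jumps $N\to1$ differs from $N_R/N$ by a bounded amount. So the deterministic limit
$$f(\alpha,S)=\lim_{t\to\infty}t^{-1}\log D_I(t)$$
is minus the free energy per unit length, at cost $S/N$ per jump.

All these minors stay positive. Modulo changes of basis in $\mathbb R^M$, (7) is thus a non-explosive diffusion on the totally positive Grassmannian. Its generator is
$$\mathcal L=V+\sum_j\big(\alpha_j\partial_j+\tfrac12\partial_j^2\big),$$
where $V$ is the vector field $\dot v_j=v_{j+1}$ and $\partial_j$ generates the dilation of $v_j$.

Write $D_i=D_{i,\dots,i+M-1}$, and define
$$w_i=\frac{D_{i,\dots,i+M-2,\,i+M}}{D_i}=V\log D_i,\qquad W=\sum_{i=1}^Nw_i,\qquad\chi=\prod_{i=1}^ND_i^{\alpha_i-\alpha_{i-1}} .$$
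The $w_i$ and $\alpha_i$ are $N$-periodic in $i$.

Lebesgue measure on $(v_1,\dots,v_N)$, divided by $|D_1\cdots D_N|$, is invariant under changes of basis. It descends to a measure $\omega$ on the Grassmannian. Each $\partial_j$ preserves $\omega$. Since $V$ is linear and traceless, $\mathrm{div}_\omega V=-W$.

Appendix A gives global real coordinates $y_{r,l}$, with $1\le r\le M$ and $1\le l\le N-M$, in which $\omega\propto dy$ and $\chi\propto e^\Lambda$, where
$$\Lambda=\sum_{i=1}^N\alpha_i\big(s_i-s_{i-1}+S\,1_{i>N-M}\big),\qquad s_i=\sum_{l-r=i-M}y_{r,l}.\tag{8}$$
In the same coordinates,
$$W=e^{-y_{1,1}}+\sum e^{y_{r,l}-y_{r+1,l}}+\sum e^{y_{r,l}-y_{r,l+1}}+e^{y_{M,N-M}-S}.\tag{9}$$
The sums run over neighbouring pairs in the rectangle, and the last term is $w_{N-M+1}$. Since $W$ grows exponentially in $|y|$, the function $e^{\Lambda-W}$ is integrable.

**Lemma 5.** *The probability measure proportional to $\chi e^{-W}\omega$ is stationary.*

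*Proof.* Define
$$b_i=\frac{D_{i,\dots,i+M-3,\,i+M-1,\,i+M}}{D_i},\qquad b_i'=\frac{D_{i,\dots,i+M-2,\,i+M+1}}{D_i},$$
with $b_i=0$ if $M=1$. Then $Vw_i=b_i+b'_i-w_i^2$. The three-term Plücker relation for the indices $i,\,i+M-1,\,i+M,\,i+M+1$ reads $w_iw_{i+1}=b'_i+b_{i+1}$. For $M=1$ this identity is immediate. With $d_i=w_{i+1}-w_i$, it follows that
$$VW=-\tfrac12\sum_id_i^2 .$$

Let $\varrho=\chi e^{-W}$. Since $V\log\chi=-\sum_i\alpha_id_i$,
$$-\varrho^{-1}\mathrm{div}_\omega(\varrho V)=W+\sum_i\alpha_id_i-\tfrac12\sum_id_i^2 .\tag{10}$$

Counting degrees in $v_j$ gives
$$\partial_j\log\varrho=\alpha_j-\alpha_{j-M}+d_{j-M},\qquad\sum_j\partial_j^2\log\varrho=-2W .$$
Therefore
$$\varrho^{-1}\sum_j\big(\tfrac12\partial_j^2-\alpha_j\partial_j\big)\varrho=-W+\tfrac12\sum_i\big[(d_i-\alpha_i)^2-\alpha_i^2\big].$$
This cancels (10), so $\mathcal L^*\varrho=0$.

For a well-posed martingale problem, a probability measure annihilating $\mathcal Lg$ for all $g\in C_c^\infty$ is stationary [16]. This applies because the diffusion has smooth coefficients and does not explode. ∎

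Now $d\log D_i=\sum_{j=i}^{i+M-1}dY_j+w_i\,dt$. Take $i=N-M+1$ and average in the stationary state. By (8) and (9),
$$f(\alpha,S)=\sum_{j>N-M}\alpha_j+\mathbb E\,w_{N-M+1}=\partial_S\log\int e^{\Lambda-W}dy .\tag{11}$$

### B. Zero temperature and connection to random matrices

Let $f_\beta(S)=\beta f(\alpha/\beta,\beta S)$ and $\kappa=S/N$. By Brownian scaling, $f_\beta$ is the growth rate of $\beta^{-1}\log\int e^{\beta G}$, where each jump time is integrated against $\beta^2dt$. We check that $f_\beta\to e_M(\kappa)$ as $\beta\to\infty$.

For the upper bound, set aside a part $\eta$ of the cost of each jump. There are at most $N$ choices per jump, so summing over the number of jumps gives
$$f_\beta\le e_M(\kappa-\eta)+N\beta e^{-\beta\eta}.$$
The function $e_M$ is convex, hence continuous, and we let $\beta\to\infty$ and then $\eta\to0$.

For the lower bound, keep only configurations that return to a fixed set at all multiples of a length $x$. Any set can be reached from any other in at most $N^2$ jumps. Laplace's method and Fatou's lemma give
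$$\liminf_{\beta\to\infty}f_\beta\ge x^{-1}\big(\mathbb E\sup G-2N^2\kappa\big),$$
and we let $x\to\infty$.

Next rescale $y\to\beta y$ in (11). The factor $e^{-W}$ converges almost everywhere to the indicator of the polytope
$$\mathcal P_S=\{y:\ y_{r,l}\text{ nondecreasing in }r\text{ and }l,\quad0\le y_{r,l}\le S\}.$$
The convergence is dominated, because $e^{\beta u}\ge e^u-1$ for $\beta\ge1$. So a primitive of $f_\beta$ converges to $\log\int_{\mathcal P_S}e^\Lambda dy$.

The set $\mathcal P_S$ is the Gelfand–Tsetlin polytope of the matrix $SP$. Under $dP$, the eigenvalues other than $0$ and $S$ of the successive principal submatrices of $SP$ are uniformly distributed on it [17]. The $i$-th submatrix has trace $s_i+S(i-N+M)_+$. Hence $\Lambda=S\,\mathrm{Tr}AP$, and $\int_{\mathcal P_S}e^\Lambda dy$ is a constant multiple of $Z(S)$.

Finally, $f_\beta$ is nonincreasing in $S$. Its primitives are concave, so their derivatives converge to $\partial_S\log Z$. This proves Proposition 4. ∎

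## III. Many lines, one-way model, thermodynamic limit

### A. From the matrix integral to the pairing Hamiltonian

On $(\mathbb C^2)^{\otimes N}$ consider the BCS Hamiltonian in pseudospin form, with the overall sign reversed:
$$\mathcal H(S)=\sum_j\alpha_j\hat n_j+\frac1S\sum_{i\ne j}\mathsf b_i^\dagger\mathsf b_j .\tag{12}$$
The $\mathsf b_j$ are hard-core boson operators and $\hat n_j=\mathsf b_j^\dagger\mathsf b_j$. In the $M$-particle sector, the off-diagonal entries equal $1/S$ between sets $I\sim I'$ that differ by one exchange, and vanish otherwise.

Let $\xi\in\bigwedge^M\mathbb C^N$ be a unit vector representing the range of $P$, and put
$$u_I(S)=S^{M(N-M)}\int|\xi_I|^2e^{S\,\mathrm{Tr}AP}dP .$$
Then $Z=\sum_Iu_I$.

**Lemma 6.** *The vector $u$ satisfies $u'(S)=\mathcal H(S)u(S)$.*

This is the imaginary-time form of the integrable BCS evolution with coupling inversely proportional to time [18]. We verify it directly.

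*Proof.* Write $\langle O\rangle=\langle\xi,O\xi\rangle$. For a matrix $X$, let $\hat X$ be the induced derivation of $\bigwedge^M\mathbb C^N$. Unitary invariance gives
$$\int\Big(\langle[O,\hat X]\rangle+S\langle O\rangle\,\mathrm{Tr}([A,X]P)\Big)e^{S\,\mathrm{Tr}AP}dP=0 .$$
This holds first for anti-Hermitian $X$, and then for all $X$ by linearity.

Take $X=e_{jk}$ and $O=\Pi_I\hat e_{kj}$, where $e_{jk}$ is a matrix unit and $\Pi_I$ projects on the basis vector $I$. Sum over $j\ne k$. The commutators add up to $M(N-M)\Pi_I-\sum_{I'\sim I}\Pi_{I'}$.

In the second term,
$$\sum_{j,k}(\alpha_j-\alpha_k)P_{kj}e_{kj}=PA-AP .$$
On $\xi$, the matrix $PA$ acts as the scalar $\mathrm{Tr}AP$, and $AP$ acts as $\hat A$. With $\tilde u=S^{-M(N-M)}u$ we obtain
$$M(N-M)\tilde u_I-\sum_{I'\sim I}\tilde u_{I'}+S\Big(\tilde u_I'-\sum_{j\in I}\alpha_j\,\tilde u_I\Big)=0,$$
which is the claim. ∎

Let $\lambda_M(\kappa)$ be the largest eigenvalue of $\mathcal H(N\kappa)$ in the $M$-particle sector. Fix $0<\kappa_1<\kappa_2$, and put $S_i=N\kappa_i$ and $T=S_2-S_1$. The off-diagonal entries of $\mathcal H$ are nonnegative and nonincreasing in $S$. Hence, entry by entry,
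$$e^{T\mathcal H(S_2)}u(S_1)\le u(S_2)\le e^{T\mathcal H(S_1)}u(S_1).$$

Every entry of $e^{T\mathcal H}$ is at most $e^{T\lambda_M}$. In the other direction, any two sets are joined by at most $N$ exchanges, so every entry of $e^{\mathcal H}$ is at least $e^{-CN\log N}$. The entries of $e^{(T-2)\mathcal H}$ sum to at least $e^{(T-2)\lambda_M}$, and $|\lambda_M|\le CN$. Thus every entry of $e^{T\mathcal H}=e^{\mathcal H}e^{(T-2)\mathcal H}e^{\mathcal H}$ is at least $e^{T\lambda_M-CN\log N}$.

By Proposition 4, $T^{-1}\log[Z(S_2)/Z(S_1)]$ lies between $e_M(\kappa_2)$ and $e_M(\kappa_1)$. Since $T$ is of order $N$,
$$e_M(\kappa_2)\le\lambda_M(\kappa_1)+C,\qquad e_M(\kappa_1)\ge\lambda_M(\kappa_2)-C\log N,\tag{13}$$
uniformly in $M$. For $M=0$ and $M=N$ one has $e_M=\lambda_M$.

### B. Ground state energy

It remains to show that
$$N^{-1}\max_M\lambda_M(\kappa)\to\Phi(\kappa).\tag{14}$$
This is the classical exactness of BCS mean-field theory, and we include a short proof.

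Rounding the $\alpha_j$ to a grid of mesh $\eta$ changes the left side by at most $\eta$. It changes (3), evaluated at the empirical law, by at most $\eta$ as well. So we may suppose that there are finitely many groups $g$, with $N_g=N\rho_g$ columns of common value $\alpha_g$.

Let $\mathsf B_g=\sum_{j\in g}\mathsf b_j$ and $\hat n_g=\sum_{j\in g}\hat n_j$. Addition of spins gives $\mathsf B_g^\dagger\mathsf B_g\le\hat n_g(N_g-\hat n_g+1)$. For a unit vector $\Psi$ with $\langle\hat n_g\rangle=N_gx_g$, concavity then yields
$$\|\mathsf B_g\Psi\|\le N_g\sqrt{x_g(1-x_g)}+\sqrt N .$$
Also, $\sum_{i\ne j}\langle\mathsf b_i^\dagger\mathsf b_j\rangle\le(\sum_g\|\mathsf B_g\Psi\|)^2$. Therefore
$$\frac1N\max_M\lambda_M\le\max_{0\le x_g\le1}\Big\{\sum_g\rho_g\alpha_gx_g+\frac1\kappa\Big(\sum_g\rho_g\sqrt{x_g(1-x_g)}\Big)^2\Big\}+o(1).\tag{15}$$
Product states attain the right side up to $o(1)$.

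Now use the two identities
$$\frac{z^2}\kappa=\max_{\Delta\ge0}\Big(\Delta z-\frac{\kappa\Delta^2}4\Big),\qquad\max_{0\le x\le1}\Big(\alpha x+\Delta\sqrt{x(1-x)}\Big)=\frac{\alpha+\sqrt{\alpha^2+\Delta^2}}2 .$$
They turn (15) into (3) for the empirical law. The maximizer is at most $1/\kappa$, so (3) is continuous under weak convergence of uniformly bounded laws. This proves (14).

By (13), (14) and the continuity of $\Phi$, we get $p_N(\kappa,\infty)\to\Phi(\kappa)$. The maximizer in (3) is unique, so $\Phi'=-\Delta^2/4$. Convexity then gives the formula for $J^\pm$ in Theorem 1.

### C. Description of the phases

For $\rho$-almost every $\mu$, the ratio $\rho([\mu-r,\mu+r])/r$ has a limit in $(0,\infty]$ as $r\to0$. At such a point $\kappa_c=\infty$, so $\Delta(\kappa)>0$ for all $\kappa$.

Under (F), the left side of (4) is asymptotic to $2\rho_F\log(1/\Delta)$ as $\Delta\to0$. This is the Cooper logarithm. It gives (5) and completes the proof of Theorem 1. ∎

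We record a consequence for later use. Let $p^0=\lim p_N^0$. Under (F), as $\kappa\to\infty$,
$$\Phi(\kappa)-p^0\ge\Phi(\kappa)-\Phi(\kappa+1)\ge\tfrac14\Delta(\kappa+1)^2=e^{-(1+o(1))\kappa/\rho_F}.\tag{16}$$

**(i) Tilted phase, $\kappa<\kappa_c$.** Replace $a_j$ by $a_j+sg(a_j)$, with $g$ continuous, and differentiate (3) at $s=0$. This shows that, in the sense of weak convergence, columns of strength $a$ are occupied over a fraction
$$\frac12\Big(1+\frac{a-\mu}{\sqrt{(a-\mu)^2+\Delta^2}}\Big)\tag{17}$$
of their length. Under (F) and for large $\kappa$, the partly occupied columns are spaced by $1/(\rho_F\Delta)=e^{(1+o(1))\kappa/(2\rho_F)}$. This is an exponentially large length of the kind anticipated in [4].

**(ii) Mott lobes.** In a gap of the support of $\rho$, the threshold $\kappa_c$ is finite. The tilt vanishes exactly when
$$H\le E_k-\sigma^2\int\frac{\rho(da)}{|a-\mu|},$$
and the filling is then locked at $\rho((\mu,\infty))$. This describes the Mott insulator asked about in [1].

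The set of all $\mu$ with $\kappa_c<\infty$ is $\rho$-null. Untilted states therefore occur only at a Lebesgue-null set of fillings. In this sense the one-way model has no Bose glass, for any $\rho$.

**Application.** For $\rho$ uniform on $[\mu-w,\mu+w]$, equation (4) gives
$$J=\frac{w^2}{4\sigma^2\sinh^2\big(w(E_k-H)/\sigma^2\big)} .$$

## IV. Many lines, two-way model

We use one estimate repeatedly. Let $B^\delta$ be the linear interpolation of $B$ on the grid $\delta\mathbb Z$, and let $b\ge1$. Appendix B gives a random variable $\Theta$ such that, for every $\{0,1\}$-valued function $n$ with $s$ switches,
$$\Big|\int_0^xn\,d(B-B^\delta)\Big|\le b\sqrt\delta\,s+\Theta,\qquad\limsup_{x\to\infty}\frac{\mathbb E\Theta}x\le C\delta^{-1/2}e^{-b^2}.\tag{18}$$
Each jump produces two switches.

Take costs $\kappa\le K$ for right and left jumps, and apply (18) with $b=1$ and $\sqrt\delta=\kappa/4$. Bound the drift and the interpolated noise by their total variations. For large $x$, every configuration then satisfies
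$$G\le\Xi-\tfrac\kappa2N_R-\tfrac K2N_L,\qquad\mathbb E\,\Xi\le CNx .\tag{19}$$
Here $\Xi$ does not depend on the configuration, and $C$ depends only on $\kappa$ and the bound on the $\alpha_j$.

### A. Critical region

**Proposition 7.** *For fixed $\kappa>0$, $p_N(\kappa,K)\to p_N(\kappa,\infty)$ as $K\to\infty$, uniformly in $N$.*

*Proof.* Clearly $p_N(\kappa,K)\ge p_N(\kappa,\infty)$. The empty configuration has $G=0$. So it suffices to convert each configuration with $G\ge0$ and $0<M<N$ into a one-way configuration, at small loss. By (19), such a configuration has $N_R\le2\Xi/\kappa$ and $N_L\le2\Xi/K$.

Introduce integer heights on the bonds $(j,j+1)$, with $h_{j-1}-h_j=n_j$ and $h_{j+N}=h_j-M$. The height $h_j$ rises by one at a right jump across its bond and falls by one at a left jump. For $\vartheta\ge1$, set
$$g_j(t)=h_j(t)+\lfloor t/\vartheta\rfloor,\qquad h'_j(t)=\max_{s\le t}g_j(s).$$
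Then $n'_j=h'_{j-1}-h'_j$ lies in $\{0,1\}$, and $h'$ is nondecreasing in $t$.

Each increase of $h'$ can be realized by successive right jumps. Indeed, among the bonds that have furthest to rise, one has an occupied column on its left and an empty column on its right. So $h'$ defines a one-way configuration, with at most $N_R+Nx/\vartheta$ jumps.

The difference $h'_j-g_j$ rises only through left jumps across the bond, by one per jump. When positive, it is reduced by one at each multiple of $\vartheta$. It is therefore positive over a length at most $\vartheta$ times the number of those left jumps. Hence
$$\sum_j\int_0^x|n_j-n'_j|\,dt\le2\vartheta N_L\le4\vartheta\,\Xi/K .$$

To compare the two values of $G$, apply Cauchy–Schwarz to the $B_j^\delta$, and apply (18) to both $n_j$ and $n_j'$. Taking expectations and letting $x\to\infty$ gives
$$p_N(\kappa,K)-p_N(\kappa,\infty)\le C\Big(\frac1\vartheta+\frac\vartheta K+\sqrt{\frac\vartheta{K\delta}}+b\sqrt\delta+\frac{e^{-b^2}}{\sqrt\delta}\Big).$$
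The right side tends to zero for $\vartheta=\delta^{-1}=K^{1/4}$ and $b=\delta^{-1/4}$. ∎

*Proof of Theorem 2.* For $H=E_k-\sigma^2\kappa$, the function (2) is $p_N(\kappa,2E_k/\sigma^2-\kappa)$. It is convex in $\kappa$. By Theorem 1 and Proposition 7, its upper and lower limits in $N$ both tend to $\Phi(\kappa)$ as $E_k/\sigma^2\to\infty$. Since $\Phi$ is differentiable, the one-sided derivatives converge too. Finally, $\sigma^2\partial_H=-\partial_\kappa$. ∎

### B. Criterion for a nonzero tilt

Put $K=E_k/\sigma^2$ and $\kappa=(E_k-H)/\sigma^2$, with $0<H<E_k$. Convexity in $H$ and Theorem 1 give
$$H\,J^-(H)\ge\big[\Phi(\kappa)-p^0\big]-\limsup_{N\to\infty}\big[p_N(K,K)-p_N^0\big].\tag{20}$$
So the lines tilt as soon as the one-way gain exceeds the whole gain available at zero field.

*Proof of Theorem 3(a).* Let $n_j^0=1_{\alpha_j>0}$ and $m_j=n_j-n_j^0$. Then $m_j\alpha_j=-|m_j||\alpha_j|$.

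Apply (18) with $b^2=\log K$ and $2b\sqrt\delta=K$, so that the jump costs pay for the switches. With $\mathcal N$ a standard Gaussian variable,
$$p_N(K,K)-p_N^0\le\frac1N\sum_j\mathbb E\big(\delta^{-1/2}|\mathcal N|-|\alpha_j|\big)_++C\delta^{-1/2}e^{-b^2}.$$
Under (F), the limit of the right side is at most $CK^{-2}\log K$.

By (16), the right side of (20) is positive for $\kappa=(2-\eta)\rho_F\log K$, for any fixed $\eta\in(0,2)$ and large $K$. Since $\log K\sim2\log(1/\sigma)$, the claim follows. ∎

### C. Well separated columns

For Theorem 3(b), the zero-field gain must be exponentially small.

**Proposition 8.** *Under (S) there is $c=c(c_0)>0$ such that, for all large $K$,*
$$\limsup_{N\to\infty}\big[p_N(K,K)-p_N^0\big]\le e^{-cK}.$$

The proof follows the duality method of optimal transport. We build potentials $\psi_j(t)$ that follow $B_j$ up to a drift smaller than $|\alpha_j|$, except on a sparse set of columns. The gain from the noise is then collected only at jumps, through the gradient of $\psi$, and we show that this gradient rarely approaches $K$. Constants in the proof depend only on $c_0$.

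#### 1. Construction of the potentials

Fix an integer $L\ge1$, and let $N\ge2^L$. Put $\mathcal C_0=\mathbb Z_N$, $\mathcal C_{L+1}=\emptyset$ and
$$\mathcal C_m=\{j:|\alpha_j|<c_02^{-m}\}\qquad(1\le m\le L).$$
By (S), distinct points of $\mathcal C_m$ are at distance at least $2^m$.

Say that $j$ has *level* $m$ if $j\in\mathcal C_m\setminus\mathcal C_{m+1}$, and then put $\theta_j=c_02^{-m-1}$. Thus $\theta_j\le|\alpha_j|$ unless $j$ has level $L$.

For $j$ of level $m$ and a function $F$ on the ring, let $\hat F_j$ be the linear interpolation at $j$ between the nearest points of $\mathcal C_{m+1}$ on either side. Set $\hat F_j=0$ if $\mathcal C_{m+1}$ is empty. Working from the top level down, solve
$$d\psi_j=dB_j+u_j\,dt,\qquad u_j=-\theta_j\,\mathrm{clip}(\theta_jq_j),\qquad q_j=\psi_j-\hat\psi_j,\tag{21}$$
with $\psi_j(0)=0$. Here $\mathrm{clip}$ is the projection onto $[-1,1]$.

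Let $U_j=B_j-\hat B_j$, a Brownian motion of variance at most $2$ per unit length. Then
$$dq_j=dU_j+(u_j-\hat u_j)\,dt,\qquad|\hat u_j|\le\theta_j/2 .$$
While $\theta_j|q_j|>1$, the drift points to zero and has size at least $\theta_j/2$. Considering the last time at which $\theta_j|q_j|\le1$, we get
$$\theta_j|q_j(t)|\le1+\sup_{0\le T\le t}\Big(\theta_j|U_j(t)-U_j(t-T)|-\tfrac12\theta_j^2T\Big).\tag{22}$$

#### 2. Bound on the gradient

Let $\psi^{(m)}$ be the linear interpolation of $\psi$ between the points of $\mathcal C_m$, and zero if $\mathcal C_m$ is empty. The difference $\psi^{(m)}-\psi^{(m+1)}$ is linear between consecutive points of $\mathcal C_m$. It equals $q_j$ at points of level $m$ and vanishes on $\mathcal C_{m+1}$. These differences sum to $\psi$.

Fix a bond $(i,i+1)$. For each $m$, take the two consecutive points of $\mathcal C_m$ that enclose it, and keep those of level $m$. The resulting set $\mathcal A_i$ has at most two points of each level. With
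$$\Gamma_i=\frac2{c_0}\sum_{j\in\mathcal A_i}\theta_j|q_j|,$$
we have
$$|\psi_{i+1}-\psi_i|\le\Gamma_i,\qquad|\psi_i|\le2^L\Gamma_i .\tag{23}$$

Different levels act on well separated length scales along the columns. Appendix C uses this to deduce from (22) that, for some $\gamma>0$ and all $t$,
$$\mathbb E\,e^{\gamma\Gamma_i(t)}\le C^L .\tag{24}$$

We now remove the rare large gradients. At integer $t$, define
$$\varphi_i=\min_j\big[\psi_j+\tfrac K4d(i,j)\big],\qquad\zeta_i=\psi_i-\varphi_i\ge0 .$$
Then $|\varphi_{i+1}-\varphi_i|\le K/4$. Use the first bound in (23) for $d(i,j)\le2^L$, and the second for larger distances. This gives
$$\zeta_i\le\sum_{d(i,j)\le2^L}\Big(\Gamma_j-\frac K4\Big)_++2^L\Big(\Gamma_i-\frac K8\Big)_++2^L\sum_{d(i,j)>2^L}\Big(\Gamma_j-\frac{K\,d(i,j)}{8\cdot2^L}\Big)_+ .$$
By (24), after enlarging $C$, for $K\ge8$,
$$\mathbb E\,\zeta_i(t)\le C^Le^{-\gamma K/8}.\tag{25}$$

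#### 3. Bound on the energy

Let $x$ be an integer. Take any configuration, with $\mathsf n=N_R+N_L$ jumps, and put $m_j=n_j-n_j^0$ as before. Then
$$G-\sum_jn_j^0Y_j(x)=\sum_j\int m_j(\alpha_j-u_j)\,dt+\sum_j\int m_j\,d\psi_j-K\mathsf n .$$
The first integrand is at most $(\theta_j-|\alpha_j|)_+$, which vanishes below level $L$. There are at most $N2^{-L}$ points of level $L$, so the first sum is at most $Nx4^{-L}$.

For the second sum, extend $\varphi$ and $\zeta$ linearly between integer times. Write
$$\psi_j=\varphi_j+\zeta_j+(B_j-B_j^1)+r_j .$$
Here $r_j$ is $\int_0^tu_j$ minus its linear interpolation, so $|r_j|\le1$ and $r_j$ vanishes at integers. We bound the four contributions in turn.

- Summation by parts bounds the contribution of $\varphi$ by $K\mathsf n/4+\sum_j|\varphi_j(x)|$. The mean of the last sum is bounded in $x$, by (23)–(25).
- The contribution of $\zeta$ is at most its total variation, which is at most $2\sum_j\sum_{t=0}^x\zeta_j(t)$.
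- By (18) with $\delta=1$ and $b=K/4$, the contribution of $B-B^1$ is at most $K\mathsf n/2+\sum_j\Theta_j$.
- Summation by parts bounds the contribution of $r$ by $2\mathsf n$.

For $K\ge8$, the jump cost $K\mathsf n$ absorbs all terms proportional to $\mathsf n$. The other terms do not depend on the configuration. Hence
$$p_N(K,K)-p_N^0\le4^{-L}+2C^Le^{-\gamma K/8}+Ce^{-K^2/16}.$$
Choosing $L=\lfloor c'K\rfloor$, with $c'$ small, proves Proposition 8. ∎

*Proof of Theorem 3(b).* Take $c<1/\rho_F$ as in Proposition 8. If $E_k-H<c\rho_FE_k$, then $\kappa/\rho_F<cK$ with a fixed ratio. So (16) dominates $e^{-cK}$ in (20), which gives the lower bound on $J^-$.

For the upper bound, take $H<H'<E_k$. At field $H'$ both jump costs are at least $E_k-H'$. At field $H$ the function (2) is at least $p_N^0$. Convexity and Proposition 8 give
$$(H'-H)\,J^+(H)\le e^{-c(E_k-H')/\sigma^2}.$$
Let $\sigma\to0$ and then $H'\downarrow H$. ∎

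## V. Conclusion

At zero temperature, the one-way model of many lines is governed by the BCS gap equation, with coupling $\sigma^2/(E_k-H)$. Point disorder leaves the Mott lobes in place and removes the Bose glass through the Cooper logarithm. The same curve is the scaling limit of the two-way model near $H=E_k$, which answers the universality question of [1] for many lines in this regime.

Under (F) and (S), the instability reaches a finite distance below $E_k$, however weak the point disorder is. The tilt there is exponentially small in $1/\sigma^2$, so it vanishes to all orders in $\sigma$.

We have not proved that $H_c(\sigma)=0$ in the two-way model. For i.i.d. columns without thinning, we obtain only Theorem 2 and Theorem 3(a). The obstacle is that close pairs of columns near the Fermi level exchange lines already at $H=0$, which spoils the comparison (20). Treating these pairs at all scales, and extending the thermodynamic results to positive temperature, remain open.

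## Appendix A: Coordinates on the positive Grassmannian

Formula (9) is known [14]. We recall the derivation in our conventions.

Let $R_{r,l}$ be the minor on $\{1,\dots,M-r\}\cup\{M-r+l+1,\dots,M+l\}$. Choose the basis in which $(v_1,\dots,v_M)$ is the identity, so that $R_{0,l}=R_{r,0}=1$. Let $X$ be the remaining block, with rows counted from the bottom.

Up to fixed signs, the $R_{r,l}$ are the initial minors of $X$. They parametrize the totally positive Grassmannian bijectively by positive numbers [19]. Define
$$e^{-y_{r,l}}=z_{r,l}=R_{r,l}/R_{r-1,l-1}.$$

Up to powers of $e^{-S}$, the minors $D_2,\dots,D_N$ are the $R_{M,l}$ and $R_{r,N-M}$. Telescoping along a diagonal gives $D_i\propto e^{-s_{i-1}}$. Hence $\chi\propto e^\Lambda$ and $\prod_iD_i\propto\prod z_{r,l}$.

The minor $R_{r,l}$ is affine in $X_{r,l}$ with coefficient $\pm R_{r-1,l-1}$, and it involves only entries with indices at most $(r,l)$. The Jacobian is therefore triangular, and
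$$\omega=\frac{dX}{\prod_iD_i}\propto\prod_{r,l}\frac{dR_{r,l}}{R_{r,l}}=dy .$$

For $1\le l<N-M$, let $R^+_{r,l}$ be obtained from $R_{r,l}$ by raising the index $M+l$ by one, and put $R^+_{0,l}=0$. The three-term Plücker relation gives
$$\frac{R^+_{r,l}}{R_{r,l}}-\frac{R^+_{r-1,l}}{R_{r-1,l}}=\frac{R_{r,l+1}R_{r-1,l-1}}{R_{r,l}R_{r-1,l}}=\frac{z_{r,l+1}}{z_{r,l}} .$$
Summing over $r$ yields $w_{l+1}=\sum_rz_{r,l+1}/z_{r,l}$.

Raising the index $M-r$ instead, and telescoping in $l$, gives $w_{N-r+1}=\sum_lz_{r+1,l}/z_{r,l}$ for $1\le r<M$. Finally, $w_1=z_{1,1}$ and $w_{N-M+1}=e^{-S}/z_{M,N-M}$. Together these give (9).

## Appendix B: Gain from switching

We prove (18). Let $\mathsf B$ be a standard Brownian bridge on $[0,1]$, and put
$$T_b=\sup_{s\ge0}\ \sup_{t_1\le\dots\le t_s}\Big(\Big|\sum_{i=1}^s(-1)^i\mathsf B(t_i)\Big|-bs\Big).$$

The alternating sum is a sum of increments over at most $s$ disjoint intervals. Since $|z|-1\le|z|^3$, for $b\ge1$ the variable $T_b$ is at most the supremum of $\sum|\mathsf B(t_{i+1})-\mathsf B(t_i)|^3$ over all partitions. This supremum has finite moments of all orders [20].

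Moreover, $T_b=0$ unless $\sup|\mathsf B|>b$, an event of probability at most $2e^{-2b^2}$. Cauchy–Schwarz gives $\mathbb ET_b\le Ce^{-b^2}$.

On each cell of the grid, $B-B^\delta$ is $\sqrt\delta$ times a rescaled standard bridge. The integral in (18) over that cell is an alternating sum of its values at the switches. Summing over cells proves (18). The last, incomplete cell adds at most one switch, which we include in $\Theta$.

## Appendix C: Exponential moment of the gradient

We prove (24). Write $\mathcal A=\mathcal A_i$ and $Q=\sum_{j\in\mathcal A}\theta_j|q_j(t)|$, and extend the $B_j$ to negative times. For a family $\tau=(\tau_j)_{j\in\mathcal A}$ of positive integers, put
$$X_\tau=\sum_{j\in\mathcal A}\theta_j\sup_{0\le T\le\tau_j/\theta_j^2}|U_j(t)-U_j(t-T)| .$$
By (22),
$$Q\le\tfrac32|\mathcal A|+\sup_\tau\Big(X_\tau-\tfrac12\sum_j\tau_j\Big).$$
Doob's inequality gives $\mathbb EX_\tau\le3\sum_j\sqrt{\tau_j}$.

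The variable $X_\tau$ is a supremum of centred Gaussian variables $\sum_j\pm\theta_j(U_j(t)-U_j(t-T_j))$. There are at most two points per level, so over any subset of $\mathcal A$ one has $\sum\theta_j\le4\max\theta_j$. Each of these Gaussian variables therefore has variance at most
$$2\int_0^\infty\Big(\sum_j\theta_j1_{s\le T_j}\Big)^2ds\le32\sum_j\theta_j^2T_j\le32\sum_j\tau_j .$$

Gaussian concentration gives $\mathbb Ee^{\lambda X_\tau}\le\exp(\lambda\,\mathbb EX_\tau+16\lambda^2\sum_j\tau_j)$. Take $\lambda=1/64$ and sum over $\tau$:
$$\mathbb Ee^{\lambda Q}\le\Big(e^{3\lambda/2}\sum_{k\ge1}e^{\lambda(3\sqrt k-k/4)}\Big)^{|\mathcal A|}.$$
Since $|\mathcal A|\le2(L+1)$, this is (24) with $\gamma=\lambda c_0/2$.
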